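# Wiener's lemma for generalized equations: regularity in sequence spaces and decay of sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study countable systems $f_i(x)+F_i(x_i)\ni y_i$ in arbitrary Banach spaces, where the $F_i$ have closed graphs and the $f_i$ are uniformly Lipschitz continuous. When the $f_i$ couple only neighbors in a graph of subexponential growth, metric regularity in one space $l_q$, $1\le q\le\infty$, implies metric regularity in all of them, and likewise for strong regularity. Perturbations can then be absorbed by corrections that decay exponentially with distance. The threshold for the decay rate is sharp, and among graphs of bounded degree the growth condition is necessary. For lattice couplings dominated by a summable convolution kernel, we obtain a nonlinear, set-valued form of Wiener's $1/f$ lemma, provided that the regularity is global or the coupling is linear. Applications are made to Newton's method on networks and to the convergence of Lipschitz stable iterations.

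**Keywords** Generalized equations, metric regularity, strong regularity, Wiener's lemma, sequence spaces, decay of sensitivity, Newton's method.

**Mathematics Subject Classification (2020)** 49J53, 49K40, 47J07, 65J15, 90C31

## 1 Introduction and Background

Wiener's lemma [24] can be read as a statement about a convolution equation $a*x=y$ with a summable kernel. If the equation is well posed in $l_2$, then its solution operator is again convolution with a summable kernel. The equation is therefore well posed in every $l_q$, and a change in one component of $y$ is hardly felt by distant components of $x$.

For nonlinear problems with constraints, well-posedness is expressed by metric regularity and by Robinson's strong regularity [14]. Dontchev and Rockafellar [6] applied such ideas to sequences. They viewed a whole run of Newton's method as a point of $l_\infty$ and showed that, under strong regularity, it is a Lipschitz function of the parameter and the starting point. Their converse has two further hypotheses: the runs converge, and their Lipschitz modulus in the starting point is less than one.

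This raises two questions. Does the choice of $l_\infty$ matter? And must a system that is Lipschitz stable in a sequence space forget remote data? Both questions also arise when the index is time in a control problem or a node in a network. There, second-order conditions yield estimates in $l_2$, while one wants estimates and neighborhoods in $l_\infty$.

We address these questions for systems

$$f_i(x)+F_i(x_i)\ni y_i,\qquad i\in I. \tag{1.1}$$

Here $I$ is finite or countable, $x_i$ and $y_i$ lie in Banach spaces $X_i$ and $Y_i$, and each $F_i:X_i\rightrightarrows Y_i$ has closed graph. We place the reference solution at the origin, so that $f(0)=0$ and $0\in F_i(0)$. The standing assumption on $f=(f_i)$ is that, for bounded $x$ and $x'$,

$$\|f_i(x')-f_i(x)\|\le\sum_j a_{ij}\|x_j'-x_j\|, \tag{1.2}$$

where the nonnegative matrix $(a_{ij})$ has row and column sums at most $L>0$. If $f$ is given only near the origin of $l_\infty$, it can be extended by radial retractions, at the cost of doubling the $a_{ij}$. We consider two settings.

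**(G)** The set $I$ is a connected graph of bounded degree with distance $d$, and $a_{ij}=0$ when $d(i,j)>1$.

**(Z)** The set $I$ lies in $\mathbb Z^\nu$, the distance $d(i,j)=|i-j|$ comes from the maximum norm, and $a_{ij}=a(i-j)$ with $L=\sum_z a(z)<\infty$.

Couplings of any fixed finite range reduce to (G) by adding edges. The model thus covers optimality systems with local constraints $g_i(w)\in K_i$ for arbitrary closed convex sets $K_i$. One takes $x_i=(w_i,\lambda_i)$ and $F_i(x_i)=\{0\}\times N_{K_i}^{-1}(\lambda_i)$, where $N_{K_i}$ is the normal cone mapping.

For linear equations the subject is classical. Exponential decay of inverses goes back to Combes and Thomas [3] and to Demko, Moss and Smith [5]. Matrix forms of Wiener's lemma are due to Baskakov [2] and Sjöstrand [17], among others. The independence of lower bounds from $q$ was studied in [15, 21].

The closest nonlinear result known to us is that of Sun [20], for differentiable, strongly monotone maps on $l_2$. In optimization, Shin, Anitescu and Zavala [16] proved exponential decay of sensitivity for nonlinear programs on graphs, under the strong second-order condition and linear independence of the active gradients. For optimal control see [10], and for a related principle for diffeomorphisms see [12]. These nonlinear results all pass through derivatives to a linear problem. The theorem of [6] has been extended to metric regularity in [1], and stability of Newton's method under errors is treated in [4].

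In (1.1) there need be no derivative, no monotonicity and no uniqueness. Moreover, the basic device of the linear theory, multiplying a solution by a slowly varying cutoff, leads out of the graphs of the $F_i$. Section 2 shows that this multiplication can be imitated by switching rapidly among sharp cutoffs. Section 3 contains the main results: Theorem 3.1 for (G) under subexponential growth, and Theorem 3.3 for (Z) under global regularity or linear coupling. Section 4 returns to iterations.

We now fix terminology. For $x=(x_i)$, let $|x|$ be the sequence $(\|x_i\|)$ and $\|x\|_q$ its $l_q$-norm. Inequalities between sequences are componentwise. A nonnegative matrix with row and column sums at most $\beta$ has norm at most $\beta$ on every $l_q$.

Let $\Phi(x)$ be the set of bounded $y$ satisfying (1.1), for bounded $x$, and put $\|(x,y)\|_\infty=\max\{\|x\|_\infty,\|y\|_\infty\}$. By (1.2) and dominated convergence, *the graph of $\Phi$ is closed under bounded componentwise convergence*.

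Let $I_r(j)=\{i\mid d(i,j)\le r\}$ and $V(r)=\sup_j\#I_r(j)$. The growth is *subexponential* if $V(r)^{1/r}\to1$. Constants said to depend on $V$ depend only on a subexponential upper bound for it.

**Regularity in $l_q$.** The mapping $\Phi$ is *metrically regular in $l_q$*, with constant $\kappa>0$ and radius $\rho\in(0,\infty]$, if the following holds. Whenever $y\in\Phi(x)$ and $x,y,y'$ belong to $l_q$ with norms at most $\rho$, there is $x'\in\Phi^{-1}(y')$ with

$$\|x'-x\|_q\le\kappa\|y'-y\|_q .$$

It is *strongly regular in $l_q$* if, in addition, each such $y$ has at most one such $x$.

With $\kappa$ and $\rho$ unspecified, these are the usual properties at the origin [7].

**Pointwise regularity.** The mapping $\Phi$ is *pointwise regular*, with kernel $B=(b_{ij})$ and radius $\rho$, if the following holds. Whenever $y\in\Phi(x)$ and $x,y,y'$ belong to $l_\infty$ with norms at most $\rho$, there is $x'\in\Phi^{-1}(y')$ with

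$$|x'-x|\le B|y'-y|. \tag{1.3}$$

If $B$ has row and column sums at most $\beta$, where $\beta\ge1$, this implies metric regularity in every $l_r$ with constant $\beta$ and radius $\rho$. If solutions are also unique in the $l_\infty$-ball of radius $\rho$, they define a function $\sigma$ with

$$|\sigma(y')-\sigma(y)|\le B|y'-y|\qquad\text{for }\|y\|_\infty,\|y'\|_\infty\le\rho/(3\beta). \tag{1.4}$$

## 2 Localization of solutions

Fix $q\in[1,\infty]$. A point that is small in $l_\infty$ need not belong to $l_q$, so we first pass to finitely many inclusions.

**Regularity on a finite set.** We call $\Phi$ *regular on a finite set* $W\subset I$, with constants $\kappa$ and $\delta\in(0,\infty]$, if the following holds. For $(x,y)\in\operatorname{gph}\Phi$ with $\|(x,y)\|_\infty\le\delta$, and $h$ supported in $W$ with $\|h\|_q\le\delta$, there is $x'$ with

$$\|x'-x\|_q\le\kappa\|h\|_q,\qquad y_i+h_i\in f_i(x')+F_i(x_i')\quad(i\in W).$$

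For finite $T$, the *truncation* of $(x,y)\in\operatorname{gph}\Phi$ is

$$x^T=1_Tx,\qquad y^T=f(x^T)+1_T(y-f(x)).$$

It belongs to $\operatorname{gph}\Phi$, and

$$\|x^T\|_q,\ \|y^T\|_q\le(1+2L)\,\#T\,\|(x,y)\|_\infty. \tag{2.1}$$

**Lemma 2.1 (finite subsystems).** *Let $\Phi$ be metrically regular in $l_q$ with constant $\kappa$ and radius $\rho$, and let $W$ be finite and nonempty.*

(a) *In setting* (G)*, or when $f$ is linear, $\Phi$ is regular on $W$ with constants $\kappa$ and $\delta=\rho/((2+2L)\#T)$, where $T=\{i\mid d(i,W)\le1\}$.*

(b) *If $\rho=\infty$, then $\Phi$ is regular on $W$ with constants $2\kappa$ and $\infty$.*

*Proof.* In (a), (2.1) lets us choose $z\in\Phi^{-1}(y^T+h)$ with $\|z-x^T\|_q\le\kappa\|h\|_q$. Any bounded $x'$ that agrees with $z$ on $T$ satisfies, for $i\in T$,

$$y_i+h_i+e_i\in f_i(x')+F_i(x_i'),\qquad e_i=f_i(x')-f_i(z)+f_i(x^T)-f_i(x). \tag{2.2}$$

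Take $x'=x+z-x^T$. Under either hypothesis of (a), $e_i=0$ for $i\in W$.

In (b) we may assume $h\ne0$, and we can choose $z$ in the same way for any finite $T\supset W$. Let $x'$ equal $z$ on $T$ and $x$ elsewhere. Then $\|x'-x\|_q\le\kappa\|h\|_q$, and there is $y'\in\Phi(x')$ equal to $y+h+e$ on $W$, where

$$\|e_i\|\le(2\|x\|_\infty+\kappa\|h\|_q)\sum_{j\notin T}a_{ij}.$$

For large $T$ we have $\|1_We\|_q\le\|h\|_q/2$. Repeat the construction from $(x',y')$ with $-1_We$ in place of $h$, and continue. The increments of $x$ have total $l_q$-norm at most $2\kappa\|h\|_q$, and the inclusions on $W$ pass to the limit. □

The next lemma is the key step. Its estimates are those one would obtain for a linear equation by multiplying a solution by $\chi$. The idea of rapid switching comes from relaxation in optimal control [23]. The selection rule is a deterministic form of Maurey's sampling argument [13].

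**Lemma 2.2 (nonlinear cutoff).** *Let $\Phi$ be regular on $W$ with constants $\kappa,\delta$, and put $K=1+\kappa+\kappa L$. Let $\chi:I\to[0,1]$ and $h$ be supported in $W$, and let $(x,y)\in\operatorname{gph}\Phi$ satisfy $\|(x,y)\|_\infty+K\|h\|_q\le\delta$.*

*Then for every $\eta>0$ there are a point $(\tilde x,\tilde y)\in\operatorname{gph}\Phi$ within $l_\infty$-distance $K\|h\|_q$ of $(x,y)$, and a sequence $u\ge0$ with $\|u\|_q\le\kappa\|h\|_q$, such that*

$$\|\tilde x_i-x_i\|\le\chi_iu_i+\eta,\qquad \|\tilde y_i-y_i-\chi_ih_i\|\le\sum_ja_{ij}|\chi_i-\chi_j|u_j+\eta\quad(i\in W), \tag{2.3}$$

$$\tilde x_i=x_i,\qquad \tilde y_i-y_i=f_i(\tilde x)-f_i(x)\quad(i\notin W). \tag{2.4}$$

*Proof.* For $t\in[0,1)$, let $s_i(t)=1$ if $\chi_i>t$, and $s_i(t)=0$ otherwise. Then

$$\int_0^1s_i\,dt=\chi_i,\qquad\int_0^1|s_i-s_j|\,dt=|\chi_i-\chi_j|.$$

We make $M$ steps from $(x^0,y^0)=(x,y)$, each of $l_\infty$-length at most $K\|h\|_q/M$. Regularity on $W$ therefore applies at every point reached. At $(x^m,y^m)$ it gives $z$ such that $u^m:=|z-x^m|$ has $l_q$-norm at most $\kappa\|h\|_q/M$ and

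$$y_i^m+h_i/M\in f_i(z)+F_i(z_i)\qquad(i\in W).$$

For a threshold $t=t_m$ to be chosen, put

$$\begin{aligned}
x_i^{m+1}&=z_i,& y_i^{m+1}&=y_i^m+h_i/M+f_i(x^{m+1})-f_i(z)&&\text{if }s_i(t)=1,\\
x_i^{m+1}&=x_i^m,& y_i^{m+1}&=y_i^m+f_i(x^{m+1})-f_i(x^m)&&\text{if }s_i(t)=0.
\end{aligned}$$

This point lies in $\operatorname{gph}\Phi$. By (1.2),

$$\begin{aligned}
\|x_i^{m+1}-x_i^m\|&=s_i(t)u_i^m,\\
\|y_i^{m+1}-y_i^m-s_i(t)h_i/M\|&\le\sum_ja_{ij}|s_i(t)-s_j(t)|u_j^m.
\end{aligned} \tag{2.5}$$

In particular, the step has the stated length for every $t$.

To choose $t_m$, consider the vector

$$g_m(t)=\Big(s_i(t)/M,\ \ s_i(t)u_i^m,\ \ \sum_ja_{ij}|s_i(t)-s_j(t)|u_j^m\Big)_{i\in W}.$$

Its Euclidean norm is at most $C/M$, with $C$ independent of $m$, $M$ and $t$. Let $\bar g_m=\int_0^1g_m\,dt$ and $D_m=\sum_{l<m}(g_l(t_l)-\bar g_l)$. Since $g_m-\bar g_m$ has mean zero, we can choose $t_m$ with

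$$\langle D_m,\ g_m(t_m)-\bar g_m\rangle\le0.$$

Then $\|D_{m+1}\|^2\le\|D_m\|^2+4C^2/M^2$, so $\|D_M\|\le2C/\sqrt M$.

Put $u=\sum_mu^m$ and $(\tilde x,\tilde y)=(x^M,y^M)$. We have

$$\sum_m\bar g_m=\Big(\chi_i,\ \ \chi_iu_i,\ \ \sum_ja_{ij}|\chi_i-\chi_j|u_j\Big)_{i\in W}.$$

Summing (2.5) gives (2.3) as soon as $2C(1+\|h\|_q)/\sqrt M\le\eta$. Outside $W$ every $s_i(t_m)$ vanishes, which gives (2.4). □

Approximate corrections at single indices can be assembled into an exact solution by an iteration of the kind used by Graves [8].

**Lemma 2.3 (summation of corrections).** *Let $P$ and $Q$ be nonnegative matrices with row sums at most $\beta$ and $1/2$, respectively. Suppose that for every $(x,y)\in\operatorname{gph}\Phi$ with $\|(x,y)\|_\infty\le\delta$, and every $h$ supported at one index with $\|h\|_\infty\le\delta$, there is $(\tilde x,\tilde y)\in\operatorname{gph}\Phi$ with*

$$|\tilde x-x|\le P|h|,\qquad|\tilde y-y-h|\le Q|h|. \tag{2.6}$$

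*Then $\Phi$ is pointwise regular with kernel $P\sum_{n\ge0}Q^n$ and radius $\rho=\delta/(7+4\beta)$.*

*Proof.* Let $y\in\Phi(x)$, let $x,y,y'$ have $l_\infty$-norms at most $\rho$, and put $h=y'-y$. Enumerate $I$ and apply the hypothesis to the components of $h$ in turn, each time from the point last obtained. In each component the increments are absolutely summable. The points therefore converge boundedly and componentwise to a point of $\operatorname{gph}\Phi$ satisfying (2.6) for the whole of $h$.

Repeat this sweep with the remaining defect $y'-\tilde y$. After $n$ sweeps the defect is bounded by $Q^n|h|$, and the next sweep moves $x$ by at most $PQ^n|h|$. Throughout, $x$ moves by at most $2\beta\|h\|_\infty\le4\beta\rho$ in $l_\infty$, and $y$ by at most $3\|h\|_\infty\le6\rho$. Every use of the hypothesis is thus justified. The limit $x'$ lies in $\Phi^{-1}(y')$ and satisfies (1.3). □

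**Lemma 2.4 (uniqueness).** *Let $\Phi$ be strongly regular in $l_q$ and pointwise regular, both with radius $\rho$. Let the kernel have row and column sums at most $\beta$, and let $\sum_{d(i,j)>R}b_{ji}\le t(R)$ for all $j$, where $t(R)\to0$. In setting* (Z)*, assume that $f$ is linear or that $\rho=\infty$.*

*Then every $y$ with $\|y\|_\infty\le\varepsilon\rho$ has at most one preimage $x$ with $\|x\|_\infty\le\varepsilon\rho$. Here $\varepsilon>0$ depends only on $L$, $\beta$, $t$, and on $V$ or $a$.*

*Proof.* Let $x,x'$ be two such preimages and put $D=\|x-x'\|_\infty$. Fix $j$ and $R\ge1$, and let $T=I_{2R}(j)$. Denote the truncations of $(x,y)$ and $(x',y)$ by $(x^T,y^T)$ and $(x'^T,y'^T)$.

Suppose that $\rho=\infty$, or that $\varepsilon(1+2\beta)(1+2L)V(2R)\le1$. By (2.1), pointwise regularity at $(x^T,y^T)$ gives a preimage of $y'^T$ with $l_q$-norm at most $\rho$. By strong regularity this preimage is $x'^T$. Hence

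$$\|x_j-x_j'\|\le\sum_ib_{ji}\|e_i\|,\qquad e=f(x^T)-f(x'^T)-1_T(f(x)-f(x')).$$

We have $\|e\|_\infty\le2LD$, and so

$$\|x_j-x_j'\|\le2LD\,t(R)+\beta\max_{i\in I_R(j)}\|e_i\|.$$

In setting (G) the maximum is zero. In setting (Z) with linear $f$, it is at most $D\sum_{|z|>R}a(z)$. In both cases we can fix $R$, and then $\varepsilon$, so that the right side is at most $D/2$ for all $j$. Thus $D=0$.

In the remaining case $\rho=\infty$. The maximum is at most $(\|x\|_\infty+\|x'\|_\infty)\sum_{|z|>R}a(z)$, and we let $R\to\infty$. □

## 3 Regularity and decay of sensitivity

Our first main result upgrades both the estimate and the neighborhood. Regularity on a small ball of any $l_q$ yields a componentwise estimate on a ball of $l_\infty$.

**Theorem 3.1 (independence of the norm and exponential decay).** *In setting* (G) *with subexponential growth, let $\Phi$ be metrically regular in $l_q$ for one $q\in[1,\infty]$, with constant $\kappa$ and radius $\rho$. Let*

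$$\frac{\kappa L}{1+\kappa L}<\theta<1,\qquad c>\frac{\kappa}{1-\kappa L(\theta^{-1}-1)}. \tag{3.1}$$

*Then there is $\varepsilon>0$, depending only on $\kappa,L,\theta,c$ and $V$, such that $\Phi$ is pointwise regular with radius $\varepsilon\rho$ and estimate*

$$\|x_i'-x_i\|\le c\sum_j\theta^{d(i,j)}\|y_j'-y_j\|\qquad(i\in I). \tag{3.2}$$

*Consequently $\Phi$ is metrically regular in every $l_r$, $1\le r\le\infty$. If it is strongly regular in $l_q$ with radius $\rho$, then it is strongly regular in every $l_r$ with radius $\varepsilon\rho$.*

*Proof. Step 1.* For now assume only that $\Phi$ is regular, with constants $\kappa,\delta$, on every ball $I_R(j)$ of some radius $R\ge1$. Take $\kappa'>\kappa$ and $\tau\in(0,1)$ such that

$$\lambda:=\kappa'L(\tau^{-1}-1)<1,$$

and put $c_0=\kappa'/(1-\lambda)$. We claim that (2.6) can be achieved with

$$P_{ij}=c_0\tau^{d(i,j)},\qquad Q_{ij}=(1+c_0L)\,\tau^{R-1}\,1_{\{d(i,j)\le R+1\}}, \tag{3.3}$$

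whenever $h$ is supported at one index $j$, and both $\|(x,y)\|_\infty$ and $\|h\|_\infty$ are at most $\delta/(1+K/(1-\lambda))$.

Let $W=I_R(j)$ and $\chi_i=\tau^{d(i,j)}1_W(i)$. Start from $(x^0,y^0)=(x,y)$ and $h^0=h$, noting that $\chi h^0=h$. Given $(x^n,y^n)$ and $h^n$, obtain $(x^{n+1},y^{n+1})$ from Lemma 2.2, making no move if $h^n=0$. Put

$$e^n=y^n+\chi h^n-y^{n+1},\qquad h_i^{n+1}=\begin{cases}e_i^n/\chi_i&\text{if }d(i,j)<R,\\0&\text{otherwise.}\end{cases}$$

For neighbors $i$ and $l$, we have $|\chi_i-\chi_l|\le(\tau^{-1}-1)\chi_i$ if $d(i,j)<R$, and $|\chi_i-\chi_l|\le\tau^{R-1}$ if $d(i,j)=R$. Since $W$ is finite and $\kappa'>\kappa$, a small enough $\eta$ in (2.3), together with (2.4), gives

$$\|h^{n+1}\|_q\le\lambda\|h^n\|_q,\qquad |x^{n+1}-x^n|\le\kappa'\|h^n\|_q\,\chi,$$

$$\|e_i^n\|\le\kappa'L\tau^{R-1}\|h^n\|_q\quad\text{if }d(i,j)\in\{R,R+1\}.$$

Also $e_i^n=0$ if $d(i,j)>R+1$. Because $K\sum_n\|h^n\|_q\le K\|h\|_q/(1-\lambda)$, Lemma 2.2 applies at every stage. Telescoping yields

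$$y+h-y^n=\chi h^n+1_{\{d(\cdot,j)\ge R\}}\sum_{m<n}e^m .$$

Once $\lambda^n\le\tau^{R-1}$, the point $(x^n,y^n)$ satisfies (2.6) with the matrices (3.3).

*Step 2.* By (3.1), we can choose $\kappa'>\kappa$ and $\tau<\theta$ with $\lambda<1$ and $c_0<c$. The symmetric matrix $(Q_{ij}\theta^{-d(i,j)})$ has row and column sums at most

$$\zeta=(1+c_0L)\,\tau^{R-1}\theta^{-R-1}V(R+1).$$

By subexponential growth, we can fix $R$ so that $\zeta\le1/2$ and $c_0/(1-\zeta)\le c$.

Lemma 2.1(a) supplies the assumption of Step 1, with $\delta=\rho/((2+2L)V(R+1))$. Lemma 2.3 then gives pointwise regularity with kernel $B=P\sum_nQ^n$ and a radius proportional to $\rho$. By the triangle inequality,

$$b_{ij}\theta^{-d(i,j)}\le c_0\sum_n\sum_l(Q^n)_{lj}\,\theta^{-d(l,j)}\le c_0\sum_n\zeta^n\le c.$$

This proves (3.2). Finally, $\sum_rV(r)\theta^r<\infty$, so the kernel in (3.2) has bounded row and column sums and uniformly small tails. Metric regularity in every $l_r$ follows. After decreasing $\varepsilon$, Lemma 2.4 gives the assertion on strong regularity. □

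Step 1 uses only subsystems of a fixed size, so regularity can be tested on them. Linear precedents for such a test are in [19, 22].

**Corollary 3.2 (a test on finite subsystems).** *In setting* (G) *with subexponential growth, $\Phi$ is metrically regular in $l_q$ if and only if, for some $R\ge1$, it is regular on all balls $I_R(j)$ with common constants $\kappa,\delta$ satisfying*

$$2(1+4\kappa L)V(R+1)\le\Big(1+\frac1{4\kappa L}\Big)^{R-1}.$$

*Proof.* Necessity follows from Lemma 2.1(a) with large $R$. For sufficiency, use Step 1 with $\kappa'=2\kappa$ and $\tau^{-1}=1+1/(4\kappa L)$. Then $c_0=4\kappa$, and $Q$ has row and column sums at most $1/2$. Lemma 2.3 gives a kernel with bounded row and column sums. □

On a graph of polynomial growth, it is therefore enough that the constants on balls of radius $R$ be $o(R/\log R)$.

We turn to couplings of infinite range. The decomposition into blocks follows Sjöstrand's linear argument [17], and the modification of weights is in the spirit of [9].

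**Theorem 3.3 (Wiener's lemma for generalized equations).** *In setting* (Z)*, let $\Phi$ be metrically regular in $l_q$ for one $q\in[1,\infty]$, with constant $\kappa$ and radius $\rho$. Assume that $\rho=\infty$ or that $f$ is linear. Then there are a nonnegative $b\in l_1(\mathbb Z^\nu)$ and $\varepsilon>0$, depending only on $a$ and $\kappa$, such that $\Phi$ is pointwise regular with radius $\varepsilon\rho$ and estimate*

$$\|x_i'-x_i\|\le\sum_jb(i-j)\|y_j'-y_j\|. \tag{3.4}$$

*Consequently $\Phi$ is metrically regular in every $l_r$. If it is strongly regular in $l_q$ with radius $\rho$, then it is strongly regular in every $l_r$ with radius $\varepsilon\rho$.*

*Moreover, let $\omega$ be concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$ and $\sum_za(z)e^{\omega(|z|)}<\infty$. Then, for some $\gamma>0$,*

$$\sum_zb(z)\,e^{\min\{\omega(|z|),\,\gamma|z|\}}<\infty. \tag{3.5}$$

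*Proof.* For a positive integer $N$, put

$$a_N(z)=a(z)\min\{1,|z|/N\},\qquad\alpha_N=\sum_za_N(z).$$

Then $\alpha_N\to0$ as $N\to\infty$. Partition $I$ into the nonempty blocks $C_k=I\cap(Nk+\{0,\dots,N-1\}^\nu)$.

Let $h\neq0$ be supported in $C_l$. Put $\chi_i=\max\{0,1-d(i,C_l)/N\}$ and $W=\{i\mid\chi_i>0\}$. Then $\chi h=h$, and $W$ meets only blocks with $|k-l|\le1$. By Lemma 2.1, $\Phi$ is regular on $W$ with constants $2\kappa$ and $\delta=\rho/((2+2L)(3N)^\nu)$.

Lemma 2.2 applies, with $K=1+2\kappa+2\kappa L$, whenever $\|(x,y)\|_\infty$ and $\|h\|_q$ are at most $\delta/(1+K)$. Add $\eta/\chi_i$ to $u_i$ for $i\in W$, and call the result $v$. For small $\eta$ we have $\|v\|_q\le3\kappa\|h\|_q$ and $\|\eta1_W\|_q\le\|h\|_q/N$. From (2.3) and (2.4) we obtain $|\tilde x-x|\le\chi v$ and

$$\|\tilde y_i-y_i-h_i\|\le\begin{cases}\sum_ja_N(i-j)v_j+\eta&\text{if }i\in W,\\[2pt] \sum_{j\in W}a_N(i-j)v_j&\text{if }i\notin W.\end{cases}$$

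If $i\in C_k$ and $j\in W$, then $|i-j-N(k-l)|\le2N$. Minkowski's inequality therefore gives

$$\|1_{C_k}(\tilde x-x)\|_q\le P(k-l)\|h\|_q,\qquad\|1_{C_k}(\tilde y-y-h)\|_q\le Q(k-l)\|h\|_q,$$

where $P(k)=3\kappa\,1_{\{|k|\le1\}}$ and

$$Q(k)=\begin{cases}3\kappa\alpha_N+1/N&\text{if }|k|\le1,\\[2pt] 3\kappa\sum_{|z-Nk|\le2N}a_N(z)&\text{if }|k|\ge2.\end{cases}$$

Since

$$\sum_kQ(k)\le3^\nu(3\kappa\alpha_N+1/N)+5^\nu\cdot3\kappa\alpha_N,$$

we can fix $N$ so that this sum is at most $1/2$.

The proof of Lemma 2.3 uses nothing about $\Phi$ beyond its hypothesis and the closedness of the graph. We may thus apply it with the blocks, normed by $l_q$, as components. It gives pointwise regularity for the blocks with the summable kernel $H=P*\sum_nQ^{*n}$. Returning to single indices reduces the radius by a factor of at most $N^\nu$ and yields (3.4) with

$$b(z)=\sum_{k:\,|z-Nk|<N}H(k).$$

The assertion on strong regularity follows from Lemma 2.4.

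For (3.5), subadditivity of $\omega$ shows that $\sum_kQ(k)e^{\omega(N|k|)}<\infty$. Let $\omega_\gamma(t)=\min\{\omega(t),\gamma t\}$. By dominated convergence, $\sum_kQ(k)e^{\omega_\gamma(N|k|)}<1$ for small $\gamma$. Since $\omega_\gamma$ is subadditive, this weighted norm is submultiplicative under convolution. Hence $H$ has finite weighted norm, and (3.5) follows. □

With $F_i\equiv\{0\}$, the theorem says that a bi-Lipschitz bijection of $l_q(\mathbb Z^\nu)$ whose increments are dominated by a summable convolution has an inverse of the same kind. Wiener's lemma is the case of a convolution operator on $l_2$. By (3.5), polynomial and stretched exponential moments pass from $a$ to $b$ without loss, and exponential moments pass with a possibly smaller exponent.

Neither the rate nor the growth condition in Theorem 3.1 can be improved.

**Theorem 3.4 (sharpness).**

(a) *For any $\kappa$, $L$ and $q$, there is a system on $\mathbb Z$ satisfying the assumptions of Theorem 3.1 for which* (3.2) *fails for every $c$ and every $\theta<\kappa L/(1+\kappa L)$.*

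(b) *On every connected graph of bounded degree whose growth is not subexponential, there is a system of type* (G) *that is strongly regular in $l_\infty$ but not metrically regular in $l_1$.*

*Proof.* All components will be real. For (a), take $f_i(x)=-Lx_{i-1}$ and $F_i(t)=\{(L+1/\kappa)t\}$. With $\theta_0=\kappa L/(1+\kappa L)$, the inverse is convolution with $\kappa(1-\theta_0)\theta_0^n$, $n\ge0$. This kernel has sum $\kappa$, and (a) follows.

For (b), choose $\theta<1$ such that $\Sigma(o)=\sum_i\theta^{d(i,o)}$ has infinite supremum over $o\in I$. We construct disjoint rooted trees $T$, whose paths to the root $o$ are shortest paths in the graph, such that $\sup_T\sum_{i\in T}\theta^{d(i,o)}=\infty$.

If some $\Sigma(o)$ is infinite, one spanning tree suffices. Otherwise, suppose that the trees chosen so far cover a finite set $E$. Pick $o$ with $\Sigma(o)>n+\sum_{k\in E}\Sigma(k)$, and take a spanning tree of shortest paths to $o$. The vertices whose paths meet $E$ contribute at most $\sum_{k\in E}\Sigma(k)$ to $\Sigma(o)$. The remaining vertices contain a finite tree rooted at $o$ with sum greater than $n$. We take this as the $n$th tree.

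Let $F_i(t)=\{t\}$. Let $f_i(x)=-\theta x_{\pi(i)}$ if $i$ has a parent $\pi(i)$ in one of the trees, and $f_i=0$ otherwise. Then $\Phi$ is invertible on $l_\infty$ by the Neumann series. The preimage of the unit vector at a root $o$ is $\theta^{d(\cdot,o)}1_T$, and the $l_1$-norms of these preimages have infinite supremum. □

**Remark.** Two further limitations appear already for $I=\{1,2,\dots\}$, with $x_0=0$.

First, the set-valued term must not couple different indices. The system $x_i+N_{\mathbb R_+}(x_i-x_{i-1})\ni y_i$ has the solution $x_i=\max\{0,y_1,\dots,y_i\}$. This is Lipschitz in $l_\infty$ and has no decay.

Second, regularity cannot be replaced by strong subregularity; compare [11]. Let $f_i(x)=x_i-x_{i-1}$, and let $F_i(t)$ be $\{0\}$ for $t\in\{0,1,\frac12,\frac14,\dots\}$ and empty otherwise. Looking at the first index where $x$ attains its maximum, we see that $\|x\|_\infty\le2\|y\|_\infty$ on the graph. The sequences $t1_{\{1,\dots,n\}}$ rule out any such local bound in $l_q$ for $q<\infty$.

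## 4 Implicit function theorems for iterations

We first consider Newton's method for a parametric system on a graph,

$$f_i(p,x)+F_i(x_i)\ni0\qquad(i\in I), \tag{4.1}$$

where $p=(p_i)$ has components in Banach spaces and $f(0,0)=0$. Assume that $f_i$ depends only on the $p_j$ and $x_j$ with $d(i,j)\le1$, and that it is Fréchet differentiable in $x$. Assume also that, on the unit balls of $l_\infty$, all $f_i$ and $D_xf_i$ have a Lipschitz constant $\mu>0$ in each argument. Newton's iteration is

$$f_i(p,x^k)+D_xf_i(p,x^k)(x^{k+1}-x^k)+F_i(x_i^{k+1})\ni0,\qquad x^0=u. \tag{4.2}$$

**Theorem 4.1 (Newton's iteration on a graph).** *Let the graph have subexponential growth, and let the mapping $\Phi$ associated with $f(0,\cdot)$ be strongly regular in one $l_q$, with constant $\kappa$ and radius $\rho$. Then there are $\alpha>0$, $C\ge1$ and $\theta\in(0,1)$, depending only on $\kappa,\rho,\mu$ and $V$, with the following properties.*

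*If $\|u\|_\infty\le\alpha$ and $\|p\|_\infty\le\alpha/C$, the $l_\infty$-ball of radius $\alpha$ contains exactly one solution $s(p)$ of* (4.1) *and exactly one sequence* (4.2)*, and*

$$\|x^k-s(p)\|_\infty\le12\alpha\cdot6^{-2^k}. \tag{4.3}$$

*The sequences for two such pairs $(u,p)$ and $(u',p')$ satisfy, for all $i$ and $k$,*

$$\|x_i^k-x_i'^k\|\le2^{-k}\sup_j\theta^{d(i,j)}\|u_j-u_j'\|+C\sup_j\theta^{d(i,j)}\|p_j-p_j'\|. \tag{4.4}$$

*Proof.* We may assume $\rho\le1/(1+2\kappa)$, so that the regularity assumption involves only the unit ball. Theorem 3.1 gives a localization $\sigma$ satisfying (1.4) with a kernel $c\theta_0^{d(i,j)}$. Choose $\theta\in(\theta_0,1)$ and put

$$\|x\|_{(i)}=\sup_j\theta^{d(i,j)}\|x_j\|.$$

In each of these norms, and hence in $l_\infty$, the function $\sigma$ has Lipschitz constant $\beta=c\sum_{n\ge0}V(n)(\theta_0/\theta)^n$.

Define

$$r(p,w,x)=f(0,x)-f(p,w)-D_xf(p,w)(x-w).$$

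On balls of radius $\alpha\le1$, each $r_i$ has Lipschitz constant $3\mu$ in $p$ and $3\mu\alpha$ in $x$. It also has constant $3\mu\alpha$ in $w$, because

$$\begin{aligned}r(p,w,x)-r(p,w',x)={}&f(p,w')-f(p,w)-D_xf(p,w)(w'-w)\\&+(D_xf(p,w')-D_xf(p,w))(x-w').\end{aligned}$$

Since $r_i$ depends only on neighboring components, the same bounds divided by $\theta$ hold for $r$ in every norm $\|\cdot\|_{(i)}$.

Put $M=3\mu\beta/\theta$ and $C=\max\{1,3M\}$. Take $\alpha\le\min\{1,1/(3M)\}$ so small that $r$ takes its values in the domain of $\sigma$, and that the ball of radius $\alpha$ lies in the region of uniqueness. Then $T=\sigma\circ r$ satisfies

$$\|T(p,w,x)-T(p',w',x')\|\le M\|p-p'\|+\tfrac13\|w-w'\|+\tfrac13\|x-x'\| \tag{4.5}$$

in $l_\infty$ and in every $\|\cdot\|_{(i)}$.

For $\|p\|_\infty\le\alpha/C$, the values of $T$ lie in the ball of radius $\alpha$. Within that ball, Newton iterates from $w$ are exactly the fixed points of $T(p,w,\cdot)$, and solutions of (4.1) are exactly the fixed points of $x\mapsto T(p,x,x)$. Both mappings are contractions, which gives existence and uniqueness. By (4.5),

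$$\|x^{k+1}-x'^{k+1}\|_{(i)}\le\tfrac12\|x^k-x'^k\|_{(i)}+\tfrac32M\|p-p'\|_{(i)},$$

and (4.4) follows.

Finally, with $s=s(p)$, we have $\|r(p,x^k,s)-r(p,s,s)\|_\infty\le\frac12\mu\|x^k-s\|_\infty^2$. Hence

$$\|x^{k+1}-s\|_\infty\le\tfrac34\beta\mu\|x^k-s\|_\infty^2\le\frac{\|x^k-s\|_\infty^2}{12\alpha}.$$

Since $\|x^0-s\|_\infty\le2\alpha$, this gives (4.3). □

We now let the index count iterations, as in [6]. Let $X$ and $Y$ be Banach spaces, let $G:X\rightrightarrows Y$ have closed graph with $0\in G(0)$, and let $\varphi:X\times X\to Y$ be Lipschitz near the origin with $\varphi(0,0)=0$. Put $g(x)=\varphi(x,x)$. A general one-step method for solving $g(x)+G(x)\ni p$ has the form

$$x_0=u,\qquad\varphi(x_{k-1},x_k)+G(x_k)\ni y_k\quad(k\ge1), \tag{4.6}$$

where $y_k$ is $p$ plus the error made at step $k$. This is a system (1.1) on the path $\{0,1,2,\dots\}$, with data $(u,y_1,y_2,\dots)$. Denote its mapping by $\Psi$.

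In [6, Theorem 3.2] the $y_k$ are all equal. Once stability under varying $y_k$ is required, neither convergence nor a small modulus in $u$ has to be assumed, and the method need not be Newton's.

**Theorem 4.2 (inverse version: stability implies convergence).** *Let $\Psi$ be strongly regular in one $l_q$. Then $g+G$ is strongly regular at the origin, that is, its inverse has a single-valued Lipschitz localization $s$ there. For $(u,p)$ near the origin and $y_k\equiv p$, the unique sequence* (4.6) *that stays near the origin converges R-linearly to $s(p)$.*

*For Newton's method, where $\varphi(w,x)=g(w)+Dg(w)(x-w)$ with $Dg$ Lipschitz near the origin, strong regularity of $g+G$ conversely implies that of $\Psi$ in every $l_q$.*

*Proof.* By Theorem 3.1 and (1.4), data that are small in $l_\infty$ determine a unique small sequence, and

$$\|x_k-x_k'\|\le c\theta^k\|u-u'\|+c\sum_{j\ge1}\theta^{|k-j|}\|y_j-y_j'\|. \tag{4.7}$$

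For $y_k\equiv p$, the shifted sequence $(x_1,x_2,\dots)$ satisfies (4.6) with starting point $x_1$. If $(u,p)$ is small enough, (4.7) applies to the sequence and its shift, and gives

$$\|x_{k+1}-x_k\|\le c\theta^k\|x_1-u\|.$$

The sequence therefore converges R-linearly. Its limit has norm $O(\|u\|+\|p\|)$ and solves $g(x)+G(x)\ni p$, because $G$ has closed graph.

If $w$ and $w'$ are small solutions for small $p$ and $p'$, apply (4.7) to the two constant sequences and let $k\to\infty$. This gives

$$\|w-w'\|\le c\,\frac{1+\theta}{1-\theta}\,\|p-p'\|,$$

which proves local uniqueness and Lipschitz continuity.

For the converse, the mapping $x\mapsto\{x_0\}\times\prod_{k\ge1}(g+G)(x_k)$ is strongly regular in $l_\infty$. By the estimates for $r$ in the preceding proof, $\Psi$ differs from it by a function with Lipschitz modulus zero at the origin. Adding such a function preserves strong regularity [6, Theorem 1.4]. Theorem 3.1 then gives every $l_q$. □

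We close with what Theorem 4.1 says about computation. Suppose that one component $s_i(p)$ is wanted to a small accuracy $2\epsilon$. By (4.4), we may replace all components of $p$ and $u$ at distance greater than

$$\frac{\log(2\alpha/\epsilon)}{\log(1/\theta)}$$

from $i$ by their reference values. By (4.3), it then suffices to make $\lceil\log_2\log_6(12\alpha/\epsilon)\rceil$ Newton steps. For a family of networks with common $\kappa,\rho,\mu$ and growth bound, neither number depends on the size of the network, whichever $l_q$ was used to verify strong regularity.
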